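# Linear-Time Alignment Likelihoods under the TKF Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the probability of a multiple sequence alignment on a phylogeny, summed over all ancestral sequences and indel histories. Bouchard-Côté and Jordan computed it in linear time for their Poisson Indel Process (PIP), in which the insertion rate does not depend on the sequence length. For the classical TKF91 model, the known exact algorithms take time exponential in the number of taxa. We show that the change of model is unnecessary. With a suitable rule for ordering columns, the exact TKF91 likelihood of an alignment with $n$ taxa and $L$ columns can be computed in $O(nL)$ arithmetic operations. The same holds for the long-indel fragment model TKF92. The algorithm comes from extending the Poisson characterization of the PIP to a family of branching processes that contains both the PIP and TKF91. We also prove that the column order cannot be dispensed with: summing it out is #P-hard under both models.

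## 1 Introduction

Joint inference of trees and alignments requires many evaluations of one quantity, the probability of an alignment given a tree. Without insertions and deletions, Felsenstein's recursion [1] computes it in linear time. With them, one must also sum over the ancestral presence of every character, including characters that reach no leaf. In the TKF91 model [2] and its fragment version TKF92 [3], these hidden variables couple the columns.

Exact methods for TKF91 use hidden Markov models with exponentially many states [4, 5], or inclusion–exclusion recursions that remove the states but remain exponential in the worst case [6, 7]. One can avoid the sum by sampling ancestral presence explicitly [4, 8], or approximate it by retaining a subset of the histories [9].

Bouchard-Côté and Jordan [10] instead changed the model. They proved that, when the total insertion rate is constant, the indel process is a Poisson process on the tree, and they deduced a linear-time likelihood. Their PIP has since been extended to allow rate variation across sites [11]. Its price is that the insertion rate per site falls as the sequence grows. A review from December 2026 [12] describes the same alternatives: use the PIP, restrict the histories, or estimate the histories along with the tree.

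In this paper we obtain the linear-time likelihood for TKF91 and TKF92 themselves. To our knowledge, no polynomial-time exact algorithm was previously known for either model on general trees and alignments. There are three main results.

1. The equivalence of local and global descriptions in [10] extends to processes with length-dependent insertion rates and long insertions (Theorem 1).
2. The TKF91 and TKF92 likelihoods can be computed in $O(nL)$ operations (Theorem 2).
3. If the order of the columns is summed out, the likelihood is #P-hard under both the PIP and TKF91 (Theorem 4).

The third result explains how the second fits with earlier work. The algorithm of [10] computes the probability of an alignment *with a specified column order*, whereas that of [7] sums over orders. We compute the first quantity under TKF91.

Several ingredients are borrowed. Decomposing an alignment into the contributions of ancestral links goes back to [2, 5, 13]; see also [14]. Priority rules for insertions on different branches are standard in multiple-sequence HMMs [4, 5, 9], and algebraic treatments of string-valued models appear in [6, 15]. Ordering subtrees so as to keep a stack short is an idea from compiler design [16]. The new observation is that, with such an order, the columns already read leave only $2n-1$ possible states to track.

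Section 2 reviews the TKF models. Section 3 introduces the general process and characterizes it, and Section 4 gives the computational results. Section 5 discusses their scope. Proofs and an example are in the appendices.

## 2 Background

Let $\tau$ be a rooted binary tree with root $\Omega$ and a set $\mathcal L$ of $n\ge2$ leaves. The edge above $v\ne\Omega$ has length $b(v)>0$, and $\mathcal L_v$ is the set of leaves below $v$. We call the children of $v$ its *first child* $v'$ and its *second child* $v''$, chosen so that

$$|\mathcal L_{v'}|\le|\mathcal L_{v''}|. \tag{1}$$

Ties are broken by any fixed rule. For $s\subseteq\mathcal L_v$, write $s'=s\cap\mathcal L_{v'}$ and $s''=s\cap\mathcal L_{v''}$.

In TKF91, a string is preceded by an immortal link. By a *link* we mean either a character or the immortal link. Every link inserts a character immediately to its right at rate $\lambda$, and every character is deleted at rate $\mu>\lambda$. Letters belong to a fixed finite alphabet and follow a substitution process with stationary law $\pi$. New letters are drawn from $\pi$. For $v\neq\Omega$, put

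$$\alpha_v=e^{-\mu b(v)},\qquad \beta_v=\frac{\lambda\,(1-e^{(\lambda-\mu)b(v)})}{\mu-\lambda e^{(\lambda-\mu)b(v)}},\qquad \gamma_v=1-\frac{\mu\beta_v}{\lambda(1-\alpha_v)}.$$

A character survives the edge above $v$ with probability $\alpha_v$. By [2], the number of new characters that descend from it along this edge and are present at $v$ has generating function

$$\Gamma_v(z)=\frac{1-\beta_v}{1-\beta_vz}\ \text{ given survival},\qquad \Delta_v(z)=1-\gamma_v+\gamma_vz\,\Gamma_v(z)\ \text{ given deletion}. \tag{2}$$

The immortal link follows $\Gamma_v$. The root length has generating function $\Gamma_\Omega$, defined by the same formula with $\beta_\Omega=\lambda/\mu$.

In a *fragment model*, each TKF91 character is replaced by an independent number of residues, with law $\varphi$ on $\{1,2,\dots\}$. These residues share their indel history throughout the tree and undergo substitutions independently. A geometric $\varphi$ gives TKF92.

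A multiple sequence alignment (MSA) $m$ is an ordered list of columns $m_1,\dots,m_L$. The *support* $c_k\ne\emptyset$ of $m_k$ is the set of leaves at which it has no gap. Exchanging adjacent columns with disjoint supports changes neither the sequences nor their homologies. An equivalence class $h$ under such exchanges is a *homology structure*, and its members are its *orderings*.

An evolutionary model determines the probability $P_\tau(h)$. To define an MSA probability $p_\tau(m)$, one must also give a rule for ordering the columns. The PIP uses a uniformly random order of the insertion events. Whatever the rule,

$$P_\tau(h)=\sum_{m\in h}p_\tau(m). \tag{3}$$

## 3 The Branching Indel Process

### 3.1 Local description

As in [10], links carry labels in $[0,1]$ that are nondecreasing along the string. The immortal link has label $0$. In addition to substitutions, there are three kinds of event.

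- Each character is deleted at rate $\mu>0$.
- Each link inserts $j$ characters immediately to its right at rate $\lambda_j$, where $\sum_{j\ge1} j\lambda_j<\infty$. They inherit its label.
- At rate $\kappa$, a new character arrives with a fresh uniform label, which determines its position.

New letters are independent draws from $\pi$. We call the links with a given label a *clan*.

At the root, the number of characters with label $0$ has a given generating function $\Gamma_\Omega$. Independently, for each $j\ge1$, there is a Poisson number of further clans of size $j$, with mean $\Lambda_{\Omega,j}$ and with uniform labels. We write $\Lambda_\Omega(z)=\sum_j\Lambda_{\Omega,j}z^j$ and assume $\Lambda_\Omega(1)<\infty$.

The PIP is the case $\lambda_j\equiv0$, $\Gamma_\Omega=1$, $\Lambda_\Omega(z)=\kappa z/\mu$. TKF91 is the case $\kappa=0$, $\Lambda_\Omega=0$, with $\lambda_1=\lambda$ the only insertion rate and $\Gamma_\Omega$ as in Section 2. Long insertions combined with single deletions were considered in [17].

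### 3.2 Poisson cluster representation

The global description has three steps.

1. Sample a multiset of *founders* from a Poisson process on $\tau$ with intensity $\nu$.
2. Start a clan at each founder. Its initial size is one on an edge, and is $j$ with probability $\Lambda_{\Omega,j}/\Lambda_\Omega(1)$ at the root. Evolve these clans and the clan of the immortal link independently, each on the subtree below its origin, with no arrivals.
3. Put the immortal clan first and the others in a uniformly random order. The string at any point is the concatenation of the clans there.

We next order the characters within a clan. For a link $x$ present at $v$, and for a link $x$ present at the parent of $v$, define respectively the lists

$$\operatorname{tail}_v(x)=\operatorname{edge}_{v'}(x)\operatorname{edge}_{v''}(x),$$

$$\operatorname{edge}_v(x)=\operatorname{tail}_v(x)\;y_1\operatorname{tail}_v(y_1)\cdots y_j\operatorname{tail}_v(y_j).$$

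Tails at leaves are empty. Here $y_1,\dots,y_j$ are, from left to right, the characters at $v$ that descend from $x$ through insertions on the edge above $v$. The factor $\operatorname{tail}_v(x)$ is omitted if $x$ is deleted on that edge.

A clan founded on the edge above $v$, or at $v=\Omega$, has the list $y_1\operatorname{tail}_v(y_1)\cdots y_j\operatorname{tail}_v(y_j)$, where the $y_i$ are its characters at $v$. For the immortal clan, this list is preceded by the tail of the immortal link at $\Omega$.

The MSA is obtained by concatenating the clan lists, discarding the characters that reach no leaf, and giving each remaining character a column. For the PIP this is the rule of [10].

### 3.3 Characterization

We describe the law of the supports by a formal series in noncommuting symbols $[c]$, for $\emptyset\ne c\subseteq\mathcal L$, with the convention $[\emptyset]=1$. The coefficient of a word $w$ in a series $X$ is $X(w)$. The law of a random word is such a series, and the concatenation of independent words corresponds to the product of their series.

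Let $f_t(z)$ be the generating function of the size at time $t$ of a clan started from one character. For $v\ne\Omega$, let $\Gamma_v$ and $\Delta_v$ be the generating functions of the number of new descendants along the edge, given survival and given deletion. For TKF91 they are given by (2). Put

$$\Lambda_v(z)=\kappa\int_0^{b(v)}f_t(z)\,dt .$$

Let $q_v(s)$ be the probability that a character at $v$ reaches exactly the leaves $s\subseteq\mathcal L_v$. At a leaf, $q_v(\{v\})=1$ and $q_v(\emptyset)=0$. Otherwise

$$q_v(s)=\bar q_{v'}(s')\,\bar q_{v''}(s''),\qquad\text{where }\ \bar q_u(s)=\alpha_uq_u(s)+(1-\alpha_u)\mathbf 1[s=\emptyset].$$

Define series from the leaves upward by

$$
\begin{aligned}
R_v^s&=E_{v'}^{s'}E_{v''}^{s''}\qquad(R_v^s=1\text{ at a leaf}),\\
B_v&=\sum_{s\subseteq\mathcal L_v}q_v(s)\,[s]\,R_v^s,\qquad G_v=\Gamma_v(B_v),\\
E_v^s&=R_v^sG_v\qquad(s\neq\emptyset),\\
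E_v^\emptyset&=\frac{\alpha_vq_v(\emptyset)R_v^\emptyset G_v+(1-\alpha_v)\Delta_v(B_v)}{\bar q_v(\emptyset)}\qquad(v\ne\Omega).
\end{aligned}\tag{4}
$$

Finally, let $\operatorname{Fel}(m_k)$ be the Felsenstein likelihood of a column, with gaps treated as missing data.

**Theorem 1.** *Let $\nu(dx)=\kappa\,\tau(dx)+\Lambda_\Omega(1)\,\delta_\Omega(dx)$, where $\tau(dx)$ is length measure, and let $\|\nu\|$ be its total mass. Then the local and global descriptions define the same process. The construction of Section 3.2 gives an alignment of the leaf sequences, and*

$$p_\tau(m)=F(c_1\cdots c_L)\prod_{k=1}^L\operatorname{Fel}(m_k),\qquad F=E_\Omega^{\mathcal L}\,\exp\Big(\sum_v\Lambda_v(B_v)-\|\nu\|\Big). \tag{5}$$

The proof is in Appendix A. For the PIP, every $R_v^s$ and $E_v^s$ equals $1$. The exponent is then $\|\nu\|\big(\sum_sp(s)[s]-1\big)$, where $p(s)$ is the probability that a founder has support $s$. Hence

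$$F(c_1\cdots c_L)=\frac{\|\nu\|^L}{L!}\,e^{\|\nu\|(p(\emptyset)-1)}\prod_kp(c_k). \tag{6}$$

Thus Theorem 1 contains both the characterization and the likelihood formula of [10]. For TKF91 the exponential equals $1$, and $F=E_\Omega^{\mathcal L}$.

## 4 Computational Aspects

We count arithmetic operations, with the edge constants and substitution matrices given. The Felsenstein factors in (5) cost $O(nL)$, so the problem is to find one coefficient of $F$.

**Theorem 2.** *Under TKF91 and under TKF92, $p_\tau(m)$ can be computed exactly in $O(nL)$ operations and $O(n)$ working memory, for every tree and every MSA. The same holds for any fragment law $\varphi$, given the convolution powers $\varphi^{*j}(J)$ for $j\le J\le L$, which do not depend on the tree.*

The bound is proportional to the size of the alignment matrix. The idea is to generate the columns by expanding (4) from left to right, keeping the unfinished factors on a stack.

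While the expansion is inside a first child $v'$, a link is waiting to be processed in $v''$. Either this link reaches no leaf below $v''$, or it belongs to the most recent column that meets $\mathcal L_{v''}$. Given the columns already read, it therefore carries only one unknown bit. Entering a second child adds no unknown bit, because the geometric law in (2) is memoryless.

By (1), a path from the root enters at most $\log_2n$ first children. The resulting stacks can be enumerated, and Appendix B updates all their weights in $O(n)$ operations per column.

Without the memoryless property, a slower algorithm is still available.

**Proposition 3.** *For every branching indel process, $p_\tau(m)$ can be computed in $O(nL^4)$ operations, together with the evaluation of $\Gamma_v,\Delta_v,\Lambda_v$ and their first $L$ derivatives at one point for each vertex $v$.*

By (3), a sampler on pairs $(\tau,m)$ that uses Theorem 2 targets the exact TKF posterior on trees and homology structures. The column order acts as an auxiliary variable. The next theorem shows that this variable cannot be removed efficiently. Here, computing a number means returning it with relative error $2^{-j}$ in time polynomial in $j$ and the input size. Hardness is under Turing reductions.

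**Theorem 4.** *Fix positive rational rates, with $\lambda<\mu$ for TKF91, and a one-letter alphabet.*

*(a) Computing $P_\tau(h)$ is #P-hard under both the PIP and TKF91.*

*(b) Under TKF91, computing $P_{\tau_2}(h)/P_{\tau_1}(h)$ is #P-hard, even when $\tau_1$ and $\tau_2$ differ in a single branch length.*

The proof is in Appendix C. In our rule, the conditional law of the ordering given $h$ depends on the tree, and part (b) shows that this is unavoidable. Suppose a rule gave every ordering a positive conditional probability that did not depend on the tree. Its MSA likelihood ratios would equal the ratios in (b), so its likelihood would be #P-hard.

## 5 Discussion

The constant insertion rate of the PIP is not needed for a linear-time likelihood. The same bound holds for TKF91, and for fragments with any length distribution, including power laws. The algorithm uses only the constants $\alpha_v,\beta_v,\gamma_v$, so rates may also vary between branches.

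The PIP does keep one advantage. By (6), all orderings of a homology structure are equally likely, so trees can be compared using any one of them. Under TKF91, inference from a fixed homology structure must also sample the ordering. In joint inference the MSA is being sampled in any case.

We have bounded the cost of a likelihood evaluation, not the mixing time of a sampler, and we report no experiments. Our results do not address the sum over all alignments of unaligned sequences. They also exclude long deletions that cut across fragments, since these destroy the branching structure on which (4) rests.

## A Proof of the Characterization

**Equivalence.** The condition $\sum_jj\lambda_j<\infty$ rules out explosion. In the local process, arrivals occur at rate $\kappa$ regardless of the state. Together with the root clans of positive label, they form a Poisson process with intensity $\nu$.

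Every other event is attached to one link. Its rate depends only on that link, and it changes only that link's clan. Given the founders, the clans therefore evolve independently, with laws that do not depend on their labels. The positive labels are independent and uniform, so they order the clans by an independent uniform permutation. This is the global description.

**Validity of the order.** Fix a leaf $o$. We claim that, for an ancestor $v$ of $o$ and a link $x$ at $v$, the members of $x\operatorname{tail}_v(x)$ present at $o$ are, in order, the segment of the string at $o$ that descends from $x$ below $v$.

This is clear for $v=o$. Otherwise let $u$ be the child of $v$ toward $o$. The list for the other child contains no character present at $o$. The segment descending from $x$ at $u$ consists of $x$, if it survives, followed by $y_1,\dots,y_j$. Their descendants at $o$ form consecutive segments in this order, because insertions are adjacent to the inserting link. Induction applied to each of them proves the claim. Applying the claim to each clan shows that the rows of the MSA are the leaf sequences.

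**Law of the supports.** Read each list as a word by replacing each character by the symbol of its support. We show by upward induction that:

- $R_v^s$ is the law of $\operatorname{tail}_v(x)$, given that $x$ has support $s$ within $\mathcal L_v$;
- $B_v$ is the law of $y\operatorname{tail}_v(y)$, for a character $y$ that first appears at the vertex $v$;
- $E_v^s$ is the law of $\operatorname{edge}_v(x)$, given that $x$ has support $s$ within $\mathcal L_v$.

The first statement holds because evolution in the two child subtrees is independent. The second follows by conditioning on the support of $y$, which lies in $\mathcal L_v$.

For the third, the links present at $v$ evolve independently below $v$, and independently of the events above $v$. If $s\neq\emptyset$, then $x$ survived the edge, which gives $R_v^s\Gamma_v(B_v)$. If $s=\emptyset$, then either $x$ survived the edge and reached no leaf, or it was deleted on the edge. These cases have probabilities $\alpha_vq_v(\emptyset)$ and $1-\alpha_v$, and they give the last line of (4).

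Deletion clocks are independent of insertion clocks. The immortal link therefore behaves as a character conditioned to reach every leaf, and its clan has law $R_\Omega^{\mathcal L}G_\Omega=E_\Omega^{\mathcal L}$.

A founder at distance $t$ above $v$ produces a word with law $f_t(B_v)$. If $\|\nu\|>0$, a founder drawn from $\nu/\|\nu\|$ thus produces a word with law $C=\sum_v\Lambda_v(B_v)/\|\nu\|$. Given their number, the randomly ordered founders are independent draws from $\nu/\|\nu\|$. Their concatenated word has law

$$\sum_{j\ge0}e^{-\|\nu\|}\frac{\|\nu\|^j}{j!}C^j=\exp\Big(\sum_v\Lambda_v(B_v)-\|\nu\|\Big).$$

If $\nu=0$, this word is empty and the right side is $1$.

**Letters.** Given the indel history, different characters have independent letters. By stationarity, each has law $\pi$ at the most recent common ancestor of its support, wherever it was inserted. Its column therefore has probability $\operatorname{Fel}(m_k)$. This proves (5). ∎

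## B Proofs for the Likelihood Computation

Write $\langle X\rangle$ for the constant term of $X$, and define the left quotient by $(\partial_cX)(w)=X(cw)$. Then

$$\partial_c(XY)=(\partial_cX)Y+\langle X\rangle\,\partial_cY,\qquad F(c_1\cdots c_L)=\langle\partial_{c_L}\cdots\partial_{c_1}F\rangle. \tag{7}$$

### B.1 The TKF91 equations

Substituting (2) in (4) gives

$$G_v=1-\beta_v+\beta_vB_vG_v,\qquad E_v^s=x_v^sR_v^sG_v+y_v^sB_vG_v+(1-x_v^s-y_v^s). \tag{8}$$

Here $(x_v^s,y_v^s)=(1,0)$ for $s\ne\emptyset$, and

$$x_v^\emptyset=\frac{\alpha_vq_v(\emptyset)}{\bar q_v(\emptyset)},\qquad y_v^\emptyset=\frac{(1-\alpha_v)\gamma_v}{\bar q_v(\emptyset)}.$$

Let $r_v^s,e_v^s,g_v$ be the constant terms of $R_v^s,E_v^s,G_v$. At a leaf $r_v^s=1$, and otherwise $r_v^s=e_{v'}^{s'}e_{v''}^{s''}$. Moreover

$$
\begin{gathered}
\langle B_v\rangle=q_v(\emptyset)r_v^\emptyset,\qquad g_v=\frac{1-\beta_v}{1-\beta_v\langle B_v\rangle},\qquad \eta_v:=\frac{\beta_v}{1-\beta_v\langle B_v\rangle},\\
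e_v^s=x_v^sr_v^sg_v+y_v^s\langle B_v\rangle g_v+(1-x_v^s-y_v^s).
\end{gathered}\tag{9}
$$

### B.2 States

Put $c_0=\mathcal L$, and let $A(c)=\{v:c\subseteq\mathcal L_v\}$. This is the path from $\Omega$ to the most recent common ancestor of $c$.

Suppose that $c_1,\dots,c_k$ have been read. For each vertex $u$, let $\ell_u=c_j\cap\mathcal L_u$, where $j\le k$ is the largest index for which this set is nonempty. Call $s$ *admissible at $u$* if $s\in\{\emptyset,\ell_u\}$.

If $s$ is admissible at $u$, then $s'$ and $s''$ are admissible at $u'$ and $u''$. Indeed, if the last column to meet $\mathcal L_u$ meets the leaves of a child, it is also the last column to meet them.

Let $d(v)$ be the number of first children on the path from $\Omega$ to $v$, including $v$. Their siblings are the *pending vertices* of $v$. A *context* $\sigma$ at $v$ assigns an admissible set to each pending vertex, so there are $2^{d(v)}$ contexts. The contexts at $v''$ are those at $v$. A context at $v'$ is a pair $(\sigma,s)$, with $\sigma$ a context at $v$ and $s$ admissible at $v''$. Define

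$$K_\Omega=1,\qquad K_{v''}^\sigma=G_vK_v^\sigma,\qquad K_{v'}^{(\sigma,s)}=E_{v''}^sK_{v''}^\sigma. \tag{10}$$

The *states at step $k$* are the series $E_v^{c_k}K_v^\sigma$, where $v\in A(c_k)$ and $\sigma$ is a context at $v$. The only state at step $0$ is $E_\Omega^{\mathcal L}=F$.

**Lemma 5.** *On every downward path from $\Omega$, $\sum_v2^{d(v)}\le2n-1$.*

*Proof.* We show that every downward path from $u$ satisfies $\sum_v2^{d(v)-d(u)}\le2|\mathcal L_u|-1$. This is clear for a path with one vertex. If the path continues through $u''$, induction bounds the sum by

$$1+(2|\mathcal L_{u''}|-1)\le2|\mathcal L_u|-1.$$

If it continues through $u'$, induction and (1) bound it by

$$1+2(2|\mathcal L_{u'}|-1)\le2|\mathcal L_u|-1.\qquad ∎$$

**Lemma 6.** *If $X$ is a linear combination of the states at step $k$, then $\partial_{c_{k+1}}X$ is a linear combination of the states at step $k+1$. Its coefficients can be computed from those of $X$ in $O(n)$ operations.*

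*Proof.* Write $c=c_{k+1}$ and $\partial=\partial_c$. For a context $\sigma$ at $v$ and an admissible $s$, put

$$
\begin{aligned}
O(v,\sigma)&=\partial K_v^\sigma, & U(v,\sigma,s)&=(\partial E_v^s)K_v^\sigma,\\
V(v,\sigma)&=(\partial G_v)K_v^\sigma, & T(v,\sigma,s)&=(\partial R_v^s)G_vK_v^\sigma.
\end{aligned}
$$

The series $E_v^s$ and $G_v$ involve only subsets of $\mathcal L_v$. Hence $U$ and $V$ vanish for $v\notin A(c)$.

*Upward identities.* By (7) and (10), $O(\Omega)=0$ and

$$
\begin{aligned}
\partial(E_v^{c_k}K_v^\sigma)&=U(v,\sigma,c_k)+e_v^{c_k}\,O(v,\sigma), &&\text{(R1)}\\
O(v',(\sigma,s))&=U(v'',\sigma,s)+e_{v''}^s\,O(v'',\sigma), &&\text{(R2)}\\
O(v'',\sigma)&=V(v,\sigma)+g_v\,O(v,\sigma). &&\text{(R3)}
\end{aligned}
$$

In (R1) we have $v\in A(c_k)$, so $c_k=\ell_v$ is admissible.

*Downward identities.* Let $v\in A(c)$. The first equation in (8) gives

$$\partial(B_vG_v)=\beta_v^{-1}\partial G_v,\qquad \partial G_v=\eta_v(\partial B_v)G_v.$$

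From (4), $\partial B_v=q_v(c)R_v^c+q_v(\emptyset)\,\partial R_v^\emptyset$ and $R_v^cG_v=E_v^c$. Therefore

$$
\begin{aligned}
U(v,\sigma,s)&=x_v^s\,T(v,\sigma,s)+\big(x_v^sr_v^s+y_v^s/\beta_v\big)V(v,\sigma), &&\text{(R4)}\\
V(v,\sigma)&=\eta_vq_v(c)\,E_v^cK_v^\sigma+\eta_vq_v(\emptyset)\,T(v,\sigma,\emptyset). &&\text{(R5)}
\end{aligned}
$$

Applying (7) to $R_v^s=E_{v'}^{s'}E_{v''}^{s''}$ gives

$$
T(v,\sigma,s)=\begin{cases}
U(v',(\sigma,s''),s')&\text{if }v'\in A(c),\\
e_{v'}^{s'}\,U(v'',\sigma,s'')&\text{if }v''\in A(c),\\
0&\text{if }v\text{ is the lowest vertex of }A(c).
\end{cases}\qquad\text{(R6)}
$$

All sets appearing as arguments on the right are admissible.

*The sweep.* Apply (R1) to each term of $\partial X$. Next eliminate the $O$ terms by (R2) and (R3), moving up $A(c_k)$. Discard the $U$ and $V$ terms outside $A(c)$. Then move down $A(c)$, applying (R4), (R5) and (R6) in that order at each vertex. Throughout, collect terms with equal indices before expanding them.

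Only the terms $E_v^cK_v^\sigma$ from (R5) remain. A pending vertex $u$ of $v\in A(c)$ satisfies $c\cap\mathcal L_u=\emptyset$, so reading $c$ does not change $\ell_u$. The remaining terms are therefore states at step $k+1$.

*Cost.* Encode a context as a string of $d(v)$ bits, used as an array index. The sweep visits $A(c_k)$, the second children of its vertices, and $A(c)$. A second child has as many contexts as its parent. By Lemma 5, there are $O(n)$ indices in all, and each is expanded once into at most two terms.

It remains to supply the scalars. Those for $s=\emptyset$ are computed once from (9). At each vertex $u$ we store $r_u^{\ell_u}$, $e_u^{\ell_u}$, and two bits recording which children $\ell_u$ meets. One postorder pass computes $A(c)$ and all $q_u(c\cap\mathcal L_u)$. A second pass, after the sweep, uses (9) to refresh the stored values at the vertices with $c\cap\mathcal L_u\ne\emptyset$. Each pass costs $O(n)$. ∎

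### B.3 Proof of Theorem 2

For TKF91, start from $F$ and apply Lemma 6 $L$ times. The constant term of a final state is $e_v^{c_L}\langle K_v^\sigma\rangle$. All these numbers follow from (10) in one pass down $A(c_L)$, at cost $O(n)$. By (5) and (7), this gives $p_\tau(m)$ in $O(nL)$ operations. Only $O(n)$ numbers are stored at any time.

For a fragment model, split the word of supports into maximal runs of equal symbols. The residues of a fragment are consecutive and have the same support, so no fragment crosses the boundary of a run. A run of $J$ copies of $c$ arises from $j$ TKF91 columns with weight $\varphi^{*j}(J)$. We therefore replace the operator $\partial_c^J$ for this run by

$$\sum_{j=1}^J\varphi^{*j}(J)\,\partial_c^{\,j}.$$

Reading $c$ a second time changes no $\ell_u$. The series $\partial_c^jX$, for $1\le j\le J$, are thus combinations of the same states. Lemma 6 produces them successively, and their weighted sum costs $O(nJ)$. Summing over runs gives $O(nL)$. The letters contribute the same factors as in (5).

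For TKF92, with $\varphi(i)=(1-\rho)\rho^{i-1}$ and $0<\rho<1$, we have

$$\varphi^{*j}(J)=\binom{J-1}{j-1}(1-\rho)^j\rho^{J-j}.$$

Consecutive values have ratio $(J-j)(1-\rho)/(j\rho)$, so no table is needed. ∎

### B.4 Proof of Proposition 3

This is a form of the inside algorithm for stochastic grammars. Map a series $X$ to the upper triangular matrix

$$M(X)_{ij}=X(c_{i+1}\cdots c_j),\qquad 0\le i\le j\le L.$$

Then $M(XY)=M(X)M(Y)$, and $Z=M(X)-\langle X\rangle I$ satisfies $Z^{L+1}=0$. Let $\Phi$ be a power series with nonnegative coefficients that converges in a neighbourhood of $\langle X\rangle$. For $X$ with nonnegative coefficients, rearranging nonnegative terms gives

$$M(\Phi(X))=\sum_{j=0}^L\frac{\Phi^{(j)}(\langle X\rangle)}{j!}Z^j.$$

This applies to $\Gamma_v,\Delta_v,\Lambda_v$ at $X=B_v$, since $\langle B_v\rangle\le q_v(\emptyset)<1$. It also applies to the exponential in (5), after extracting the factor $e^{-\|\nu\|}$.

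Now evaluate (4) in matrices. Since $M([s])=0$ unless $s$ is empty or is one of the $c_k$, at $v$ we need only the sets $\emptyset$, $\mathcal L_v$ and $c_k\cap\mathcal L_v$. This collection is preserved by restriction to the children. Each vertex therefore requires $O(L)$ matrix products, each of cost $O(L^3)$. The required coefficient is $M(F)_{0L}$. ∎

## C Proofs of the Hardness Results

We use two results of Brightwell and Winkler [18]. It is #P-hard to compute the number $e(\mathcal P)$ of linear extensions of a finite poset $\mathcal P$. It is also #P-hard to compute the average position of a given element in a uniformly random linear extension.

**Part (a).** Let $\mathcal P$ be a poset on $\{1,\dots,N\}$. Build a tree with unit branch lengths and subtrees $T_1,T_2$ below the root. For each $i$, place one leaf in $T_1$ and one in $T_2$, each holding a single residue of column $i$. For each relation $i\prec j$, place a leaf in $T_1$ holding a residue of column $i$ followed by one of column $j$. The shapes of $T_1$ and $T_2$ are arbitrary.

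This defines a homology structure $h$ with distinct supports $c_1,\dots,c_N$. Its orderings are the linear extensions of $\mathcal P$. Under the PIP they all have the same probability $W>0$, by (6).

Under TKF91, set all symbols other than the $[c_i]$ to zero. This respects sums and products. Each $c_i$ meets both sides of the root, so every $R_\Omega^s$ becomes the constant $r_\Omega^s$. By (8),

$$G_v=g_v\sum_{j\ge0}\big(\eta_v(B_v-\langle B_v\rangle)\big)^j. \tag{11}$$

Every ordering therefore has probability

$$W=r_\Omega^{\mathcal L}\,g_\Omega\prod_{i=1}^N\eta_\Omega\,q_\Omega(c_i)\,r_\Omega^{c_i}>0. \tag{12}$$

In both models, $P_\tau(h)=e(\mathcal P)\,W$.

The number $W$ is obtained from fixed computable constants by polynomially many operations. These are sums, products and quotients of positive numbers, the maps $x\mapsto(1-\beta_vx)^{-1}$ on $[0,1]$, and, for the PIP, exponentials of numbers of size $O(n)$. Each operation multiplies small relative errors by at most $O(n)$. Polynomially many guard digits therefore suffice to compute $W$. Since $e(\mathcal P)$ is an integer at most $N!$, it can be recovered from $P_\tau(h)$.

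**Part (b).** Fix an element $i_0$ of $\mathcal P$. Insert a vertex $w$ between the root and $T_2$, and attach a new leaf $o$ to $w$. All branches have length one except $b(o)$. Let $o$ hold a residue of column $i_0$, followed by a residue in a new column with symbol $\xi=[\{o\}]$. The orderings are now the linear extensions of $\mathcal P$ with $\xi$ inserted anywhere after $i_0$.

Set all symbols other than $\xi$ and the $[c_i]$ to zero, and discard words containing $\xi$ twice. Each $R_\Omega^s$, and each series $E_v^s$ or $G_v$ with $v\neq\Omega$, takes the form $\langle X\rangle(1+\vartheta(X)\xi)$. The coefficient $\vartheta$ is additive over products. By (8) and (11),

$$\vartheta(E_o^{\{o\}})=\beta_o,\qquad\vartheta(E_o^\emptyset)=\delta:=\frac{\gamma_o(1-\beta_o)}{1-\gamma_o},\qquad\vartheta(G_w)=\eta_wB_w(\xi).$$

Every $c_i$ meets $T_2$. The only factors of $R_\Omega^{c_i}$ that involve $\xi$ are therefore $E_o^{c_i\cap\{o\}}$ and $G_w$. Put

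$$\omega=\eta_wB_w(\xi)+\eta_\Omega B_\Omega(\xi),$$

and define $W$ by (12) on the new tree. Expand $G_\Omega$ by (11). An ordering in which $\xi$ immediately follows column $i$ has probability $W(\beta_o+\omega)$ if $i=i_0$, and $W(\delta+\omega)$ otherwise. Consequently

$$P_\tau(h)=e(\mathcal P)\,W(\delta+\omega)(\zeta+t),\qquad\zeta=\frac{\beta_o+\omega}{\delta+\omega}, \tag{13}$$

where $t\in[0,N-1]$ is the average number of elements after $i_0$ in a linear extension.

We next choose two values of $b(o)$ that work for all posets. Note that $\beta_v\le\eta_v\le\lambda/(\mu-\lambda)$.

- As $b(o)\to0$, both $\beta_o$ and $\delta$ tend to zero. With probability bounded below, a character at $w$ reaches $o$ with no new descendants there and leaves no descendants at the root of $T_2$. Thus $B_w(\xi)$ and $\omega$ are bounded below, and $\zeta\to1$ uniformly in $\mathcal P$.
- As $b(o)\to\infty$, we have $\beta_o\to\lambda/\mu$ and $\delta\to0$. Both $B_w(\xi)$ and $B_\Omega(\xi)$ are at most $e^{(\lambda-\mu)b(o)}$, since this bounds the expected size at $o$ of the family of one character. Thus $\omega\to0$ and $\zeta\to\infty$, uniformly in $\mathcal P$.

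Fix two rational lengths giving $\zeta_1\le2$ and $\zeta_2\ge3$ for every $\mathcal P$. Each $\zeta_i$ lies between $1$ and the corresponding constant $\beta_o/\delta$. The quantities $W,\delta,\omega,\zeta$ can be computed to polynomially many digits as in part (a), using the quotient identities of Appendix B for $B_w(\xi)$ and $B_\Omega(\xi)$.

By (13), the likelihood ratio then gives

$$y=\frac{\zeta_2+t}{\zeta_1+t},\qquad\text{where }\ y-1\ge\frac1{N+1}.$$

Hence we obtain $t=(\zeta_2-y\zeta_1)/(y-1)$ to polynomially many digits. Since $t$ is rational with denominator at most $N!$, continued fractions recover it exactly. The average position of $i_0$ is $N-t$. ∎

## D Pseudocode and Example

The TKF91 computation is as follows.

1. Order the children by (1), and compute the scalars (9) for $\emptyset$ and for $c_0=\mathcal L$.
2. Give the state $E_\Omega^{\mathcal L}$ weight one.
3. For each column, apply (R1)–(R3) upward and (R4)–(R6) downward, then refresh the stored scalars.
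4. Sum the weighted constant terms of the final states, and multiply by the Felsenstein factors.

For an example, take a one-letter alphabet and two leaves, with leaf $1$ as the first child. Let $\mu=2\lambda$ and $e^{-\lambda b}=1/2$ on both edges. Then $(\alpha,\beta,\gamma)=(1/4,1/3,1/9)$ and $g_\Omega=\eta_\Omega=9/14$. For the supports $c_1=\{1\}$ and $c_2=\{2\}$, the sweeps give

$$\partial_{c_1}F=\tfrac3{56}E_\Omega^{\{1\}}+\tfrac13E_1^{\{1\}}E_2^{\{2\}}G_\Omega+\tfrac1{56}E_1^{\{1\}}E_2^\emptyset G_\Omega,$$

$$\partial_{c_2}\partial_{c_1}F=\tfrac9{392}E_\Omega^{\{2\}}+\tfrac{38}{441}E_2^{\{2\}}G_\Omega.$$

The constant term is $\frac9{392}\cdot\frac8{21}+\frac{38}{441}\cdot\frac37=\frac{47}{1029}$. The opposite ordering has probability $\frac{55}{4116}$, so $P_\tau(h)=\frac{81}{1372}$.

As a check, reversibility lets us compute $P_\tau(h)$ from (2) on a single edge of length $2b$. This gives $\frac14\big(\frac{72}{343}+\frac9{343}\big)=\frac{81}{1372}$.
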